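\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rho}{R_{\mathrm{ho}}}
\newcommand{\Rs}{R_{\mathrm{sel}}}
\newcommand{\Rk}{R_{\mathrm{kn}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{Selecting among exponentially many estimators\\ in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a high-dimensional regression often means comparing a very large number $M$ of fits on a test set of modest size $n$. Stokell and Shah (2021) gave an oracle inequality for the fit with the smallest test error, which is informative only when $(\log M)/n$ is below a small constant. We remove this restriction. Under their assumptions, and in fact with only four moments on the design, we find the optimal leading constant in their inequality, and the exact value of $(\log M)/n$ beyond which no selection rule satisfies any such inequality. For Gaussian designs we give a bound valid for all $n$ and $M$, and show that it is asymptotically attained whenever $(\log M)/n$ has a positive limit. In this regime we also determine the exact minimax error of selection, with the design covariance either unknown or known. Minimising the test error is strictly suboptimal whenever there is noise. The optimum is attained by an elimination scheme that needs neither the noise level nor the error of the best candidate.
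\end{abstract}

\section{Introduction}
High-dimensional regression methods rarely return a single fit. Varying the tuning parameters and the variables used produces candidates $b_1,\ldots,b_M\in\R^p$, and one must be chosen. Given test data $(Y,X)\in\R^n\times\R^{n\times p}$ from the model $Y=X\beta+\varepsilon$, the usual choice is the \emph{hold-out} estimator
\begin{equation}\label{eq:holdout}
\hat\beta\in\argmin_{b\in\{b_1,\ldots,b_M\}}\|Y-Xb\|_2^2 .
\end{equation}
The candidates are trained on independent data, so we treat them as fixed, and we take $M\ge2$. Throughout, the rows of $X$ are independent with mean zero and covariance $\Sigma$. Unless stated otherwise, $\varepsilon$ is independent of $X$ and has independent mean-zero sub-Gaussian components with variance proxy $\sigma^2$. We write $\langle u,v\rangle_\Sigma=u^T\Sigma v$, call $\|b-\beta\|_\Sigma$ the \emph{error} of $b$, and let $b_*$ be a candidate with the smallest error $r_*$.

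Theorem 1 of \citet{SS} assumes that $X=W\Sigma^{1/2}$, where $W$ has independent standardised sub-Gaussian entries with variance proxy $\nu^2\ge1$. It states that with probability at least $1-2M^{-c_1}-2M^{-c_2}$,
\begin{equation}\label{eq:SS}
\|\hat\beta-\beta\|_\Sigma\le\frac{1+\Psi}{1-\Psi}\,r_*+\frac{2\sigma}{1-\Psi}\sqrt{\frac{2(1+c_2)\log M}{n}},\qquad \Psi^4=\frac{64\nu^4(1+c_1)\log M}{n}.
\end{equation}
This needs no sparsity and no condition on the candidates. It does need $\Psi<1$, and hence $(\log M)/n<1/64$. That is easily violated: the ridge regression example in the same paper compares $408\,800$ fits on $21$ test observations, so $(\log M)/n\approx0.62$.

Oracle inequalities for data splitting have a long history; see for example \citet{Weg} and \citet{Mai}. The results closest to \eqref{eq:SS} are those of \citet{KLL} and \citet{Pat}, which allow arbitrary linear predictors under moment conditions. In particular, Theorem 3.2 of \citet{KLL} shows that a median-of-means selector has leading constant $1+O(\sqrt{(\log M)/n})$ under four moments. These results rest on estimating all $M$ risks, or their differences, accurately at once, and so they too need $(\log M)/n$ to be small. In the same regime, \citet[Theorem 2.1]{RT} give the minimax cost of selection up to constant factors for a fixed design. Smaller remainders are possible if candidates may be averaged \citep{LR,HRW}. Our concern here is with rules that return one of the candidates.

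In this work we study the regime $(\log M)/n\to\alpha\in(0,\infty)$, where the test error of some candidates may be wrong by a constant factor. Section~\ref{sec:method} describes a new selection rule, and Section~\ref{sec:theory} contains three results. Theorem~\ref{thm:moment} strengthens \eqref{eq:SS} under weaker assumptions, with an optimal leading constant and an optimal range of $M$. When $\nu=1$, the limit $1/64$ becomes $\log(3/2)$. Theorem~\ref{thm:ho} gives the exact worst-case error of the hold-out under Gaussian designs for every $\alpha$. Theorem~\ref{thm:minimax}, the main result, gives the exact worst-case error of the best possible selector and shows that our rule attains it. We are not aware of earlier exact results for selection among arbitrary candidates in this regime. Section~\ref{sec:num} evaluates the formulae, Section~\ref{sec:disc} discusses their limitations, and the Appendix contains the proofs.

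\section{Methodology}\label{sec:method}
We first describe a general scheme for producing a short list of candidates, and then specialise it to unknown and known $\Sigma$. For $z,z'\in\R^N$ we write $\langle z,z'\rangle_N=z^Tz'/N$, with norm $\|z\|_N$. The rows of the data indexed by a set $I$ are denoted $(Y_I,X_I)$, and $[M]=\{1,\ldots,M\}$.

\subsection{Using a pivot}
A poor candidate wins in \eqref{eq:holdout} when it happens to fit the noise. To make this harder, we maintain a vector $c$, the \emph{pivot}, and only compare candidates at about the same distance from it. We call such a group a \emph{stratum}.

Suppose that many poor candidates beat $b_*$ in its own stratum on a fresh block of data. We will show that few of them can have $b_m-c$ nearly orthogonal to $\beta-c$. A randomly drawn winner therefore supplies a direction in which the pivot can be improved. So each block either lets us discard most candidates while keeping $b_*$, or reduces $\|\beta-c\|_\Sigma^2$ by a definite amount, and the latter can happen only a bounded number of times. We do not know which case has occurred, so Algorithm~\ref{alg} follows every possibility.

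\begin{algorithm}[h]
\caption{Short list by stratified elimination}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(Y,X)$, candidates $b_1,\ldots,b_M$, integers $k,q\ge1$
\STATE Set $K=(k+1)q^2$, $N=\lfloor(n-\lceil\sqrt n\rceil)/\{(k+2)q^2\}\rfloor$ and $D=\lceil M^{1/(kq^2)}\rceil$
\STATE From the first $n-\lceil\sqrt n\rceil$ rows take disjoint blocks $I_0$ of size $q^2N$ and $I_1,\ldots,I_K$ of size $N$
\STATE Let $c_0$ be the hold-out estimator on $I_0$, and set $\mathcal N_0=\{([M],c_0)\}$ and $\mathcal L=\emptyset$
\FOR{$j=1,\ldots,K$}
\STATE Set $\mathcal N_j=\emptyset$
\FOR{each $(T,c)\in\mathcal N_{j-1}$ and each nonempty stratum $U$ of $T$}
\STATE Let $T'$ be the $\min(|U|,\lceil|T|/D\rceil)$ members of $U$ with the smallest $\|Y_{I_j}-X_{I_j}b_m\|_N$
\STATE Draw $J$ uniformly from $T'$ and add it to $\mathcal L$
\STATE Add $(T',c)$, $(T,c+(b_J-c)/q)$ and $(T,c-(b_J-c)/q)$ to $\mathcal N_j$
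\ENDFOR
\ENDFOR
\ENSURE $\mathcal L$
\end{algorithmic}
\end{algorithm}

We run the algorithm for all $k,q\le\log\log n$, merge the lists, and apply the hold-out to the merged list using the last $\lceil\sqrt n\rceil$ rows. (If $n$ is too small for this to be defined, we use $\hat\beta$.) Elimination in rounds is familiar from successive halving \citep{KKS}. The pivot update is a step of matching pursuit \citep{MZ}, and the bound on the number of updates is the potential argument used for weak regularity lemmas \citep{FK}.

\subsection{Application with unknown covariance}\label{sec:unknown}
In round $j$, the strata of $T$ for the pivot $c$ are
\[
\big\{m\in T:\lfloor q\|X_{I_j}(b_m-c)\|_N^2\rfloor=l\big\},\qquad l=0,\ldots,q^2-1.
\]
We write $\tilde\beta$ for the resulting selector. Each pair $(T,c)$ has at most $3q^2$ successors, so the total number of pairs and the length of the merged list are both $n^{o(1)}$. Every pivot is an affine combination of candidates. Given the predictions $Xb_m$, the computation therefore takes $Mn^{1+o(1)}$ operations, against order $Mn$ for the hold-out.

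\subsection{Application with known covariance}\label{sec:known}
When $\Sigma$ is known, we split each stratum further by the value of $\lfloor q\|b_m-c\|_\Sigma^2\rfloor$, again keeping only the values $0,\ldots,q^2-1$. The merged list still has length $n^{o(1)}$. We write $\tilde\beta_\Sigma$ for this selector.

\section{Theory}\label{sec:theory}
A \emph{selector} is a possibly randomised function of the test data and the candidates that returns one of the candidates. It is not given $\Sigma$ unless we say so.

\subsection{Designs with four moments}
Suppose that for some $\kappa>1$ the rows $x_i$ of $X$ satisfy
\begin{equation}\label{eq:kurt}
\E(x_i^Tv)^4\le\kappa\|v\|_\Sigma^4\qquad\text{for all }v\in\R^p.
\end{equation}
Put $\alpha_\kappa=\log\{\kappa/(\kappa-1)\}$. For $0<a<\alpha_\kappa$, let $x_\kappa(a)$ be the unique $x\in(0,1)$ with $\kl(x/\kappa,1/\kappa)=a$, where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws. Let $Z_\kappa$ take each of the values $\pm\sqrt\kappa$ with probability $1/(2\kappa)$, and be zero otherwise.

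\begin{thm}\label{thm:moment}
\begin{enumerate}
\item[(a)] Assume \eqref{eq:kurt}, and let $c_1,c_2>0$ with $a:=(1+c_1)(\log M)/n<\alpha_\kappa$. Then with probability at least $1-M^{-c_1}-M^{-c_2}$,
\begin{equation}\label{eq:new}
\|\hat\beta-\beta\|_\Sigma\le\frac{1}{\sqrt{x_\kappa(a)}}\left\{\|X(b_*-\beta)\|_n+2\sigma\sqrt{\frac{2(1+c_2)\log M}{n}}\right\}.
\end{equation}
\item[(b)] Let $(\log M)/n\to\alpha\in(0,\alpha_\kappa)$ and $0<r<R<r/\sqrt{x_\kappa(\alpha)}$. There are instances with $\varepsilon=0$ and $r_*=r$ in which $\hat\beta$ has error $R$ with probability tending to one.
\item[(c)] For any $n$, $M$, $R>0$ and any selector, there is an instance with $r_*=0$ in which the selector has error $R$ with probability at least $1-e^{n\alpha_\kappa}/M$.
\item[(d)] The instances in (b) and (c) have $X=W\Sigma^{1/2}$, where the entries of $W$ are independent copies of $Z_\kappa$. Let $\kappa_\nu$ be the largest $\kappa$ for which $Z_\kappa$ has variance proxy $\nu^2$. Then every design allowed in \eqref{eq:SS} satisfies \eqref{eq:kurt} with $\kappa=\kappa_\nu$. Moreover $\kappa_1=3$ and $3\le\kappa_\nu\le16\nu^4$.
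\end{enumerate}
\end{thm}

The instances in (b) and (c) satisfy \eqref{eq:kurt} whenever $\kappa\ge3$. The quantity $\|X(b_*-\beta)\|_n^2$ concerns a single candidate, and has mean $r_*^2$ and variance at most $\kappa r_*^4/n$. Letting $c_1\to0$ slowly, we see that under the assumptions of \citet{SS} the optimal leading constant for the hold-out is exactly $x_{\kappa_\nu}(\alpha)^{-1/2}$ when $\alpha<\alpha_{\kappa_\nu}$. When $\alpha>\alpha_{\kappa_\nu}$, no selector satisfies any finite bound.

Part (a) also implies \eqref{eq:SS} in finite samples. If $\Psi<1$ then $a<1/\kappa_\nu<\alpha_{\kappa_\nu}$, and the inequality $\kl(x/\kappa,1/\kappa)\ge(1-x)^2/(2\kappa)$ gives $x_{\kappa_\nu}(a)\ge1-\Psi^2$. The concentration bound in the appendix of \citet{SS}, applied to $b_*$ alone, gives $\|X(b_*-\beta)\|_n^2\le(1+\Psi^2)r_*^2$ with probability at least $1-M^{-c_1}$. Thus each $1\pm\Psi$ in \eqref{eq:SS} may be replaced by $(1\pm\Psi^2)^{1/2}$.

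The idea that only lower tails need uniform control is from \citet{Men} and \citet{Oli}, and the lower tail bound we use is Theorem 3 of \citet{Hoe}. The new point in Theorem~\ref{thm:moment} is that this argument loses nothing in the leading constant or the range, even among sub-Gaussian designs.

\subsection{The hold-out under Gaussian designs}
The obstruction in Theorem~\ref{thm:moment}(c) is an atom at zero. It disappears for Gaussian designs, where we can also treat the noise exactly. Let $\phi(x)=x-1-\log x$ and
\[
\Rho(r,\sigma,\alpha)=\max\left\{\frac{\sigma t+\sqrt{\sigma^2t^2+r^2}}{\sqrt x}\;:\;x>0,\ 0\le t<1,\ \phi(x)-\log(1-t^2)\le2\alpha\right\}.
\]
For a selector $\bar\beta$, put
\[
\mathcal E_n(\bar\beta,R)=\sup\pr(\|\bar\beta-\beta\|_\Sigma>R).
\]
Here the rows of $X$ are $N(0,\Sigma)$, and the supremum is over all $p$, $\Sigma$ and $\beta$, all sets of $M$ candidates with $r_*\le r$, and all noise laws with variance proxy $\sigma^2$.

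\begin{thm}\label{thm:ho}
Let the rows of $X$ be $N(0,\Sigma)$.
\begin{enumerate}
\item[(a)] Let $\varepsilon$ be any random vector independent of $X$, and put $\hat\sigma=\|\varepsilon\|_n$. For all $n$, $M$ and $\delta\in(0,1)$, writing $\zeta=\sqrt{2\log(1/\delta)/n}$, we have with probability at least $1-2\delta$ that
\[
\|\hat\beta-\beta\|_\Sigma\le\Rho\big(r_*+\zeta(r_*+\hat\sigma),\ \hat\sigma,\ n^{-1}\log(M/\delta)\big).
\]
\item[(b)] Fix $r\ge0$ and $\sigma>0$, and let $(\log M)/n\to\alpha\in(0,\infty)$. Then $\mathcal E_n(\hat\beta,R)\to0$ if $R>\Rho(r,\sigma,\alpha)$, and $\mathcal E_n(\hat\beta,R)\to1$ if $R<\Rho(r,\sigma,\alpha)$.
\end{enumerate}
\end{thm}

In the worst case, the poor candidates act as a random codebook that compresses $\varepsilon$. The exponent in $\Rho$ is accordingly the one for Gaussian codebooks in lossy source coding \citep{DK}.

\subsection{Optimal selection under Gaussian designs}
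We now turn to arbitrary selectors. For $\sigma>0$ define
\[
\Rs^2(r,\sigma,\alpha)=\max\left\{\tau^2+\frac{(r+\tau)^2}{x}\;:\;x>0,\ \tau\ge0,\ \phi(x)+\log\Big(1+\frac{\tau^2}{\sigma^2}\Big)\le2\alpha\right\},
\]
and, with $\gamma=e^{2\alpha}-1$,
\[
\Rk^2(r,\sigma,\alpha)=r^2+\begin{cases}
2\gamma\sigma^2+2\sqrt\gamma\,\sigma r&\text{if }r/\sigma\le\sqrt{1+\gamma}-\sqrt\gamma,\\
(\sigma^2+r^2)\{\gamma+\sqrt{\gamma(1+\gamma)}\}&\text{otherwise.}
\end{cases}
\]

\begin{thm}\label{thm:minimax}
Fix $r\ge0$ and $\sigma>0$, and let $(\log M)/n\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $R>\Rs(r,\sigma,\alpha)$, then $\mathcal E_n(\tilde\beta,R)\to0$. If $R<\Rs(r,\sigma,\alpha)$, then $\mathcal E_n(\bar\beta,R)\to1$ for every sequence of selectors $\bar\beta$.
\item[(b)] For selectors that are given $\Sigma$, the same holds with $\tilde\beta_\Sigma$ and $\Rk$ in place of $\tilde\beta$ and $\Rs$.
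\item[(c)] We have $\Rk(r,\sigma,\alpha)<\Rs(r,\sigma,\alpha)<\Rho(r,\sigma,\alpha)$.
\end{enumerate}
\end{thm}

As in \eqref{eq:SS}, the dimension and the candidates are unrestricted. The selector $\tilde\beta$ uses neither $r$ nor $\sigma$, so it is optimal for all their values at once. By (c) and Theorem~\ref{thm:ho}(b), no analysis of the hold-out could give the bound in (a).

The constraint defining $\Rs$ describes two ways in which the best candidate can hide among the others. Its predictions may be correlated with the response, at a cost of $\frac12\log(1+\tau^2/\sigma^2)$ per observation. They may also have unusually small variance, at a cost of $\frac12\phi(x)$. Knowledge of $\Sigma$ rules out the second.

As $r/\sigma\to\infty$, both $\Rho^2/r^2$ and $\Rs^2/r^2$ tend to $1/x$, where $x<1$ solves $\phi(x)=2\alpha$. Thus for Gaussian designs with unknown $\Sigma$, the leading constant of the hold-out is the best possible, and its loss comes entirely from the noise. With $\Sigma$ known, the limit falls to $e^{2\alpha}(1+\sqrt{1-e^{-2\alpha}})$.

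\section{Numerical illustrations}\label{sec:num}
The figures here are evaluations of the formulae above; we report no simulations. With $\nu=1$ and $(1+c_1)(\log M)/n=0.01$, the factors $(1+\Psi)/(1-\Psi)$ and $1/(1-\Psi)$ in \eqref{eq:SS} are about $17.9$ and $9.5$. The single factor in \eqref{eq:new} is about $1.12$. The table below concerns Gaussian designs at values of $\alpha$ where \eqref{eq:SS} does not apply.

\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$R^2/\sigma^2$ at $r=0$}&\multicolumn{3}{c}{$R^2/r^2$ as $r/\sigma\to\infty$}\\
$\alpha$&$\Rho$&$\Rs$&$\Rk$&$\Rho$&$\Rs$&$\Rk$\\\hline
$1/2$&5.22&3.83&3.44&6.31&6.31&4.88\\
$1$&18.0&15.4&12.8&19.1&19.1&14.3
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}
We have found how far the oracle inequality of \citet{SS} can be extended and its optimal leading constant, and for Gaussian designs the exact cost of selection when $\log M$ is proportional to $n$. Some questions remain. Outside the Gaussian case we do not claim that the noise term in \eqref{eq:new} is optimal, and we do not know the analogue of $\Rs$; our proof uses the independence of uncorrelated Gaussian variables. Theorem~\ref{thm:minimax} is asymptotic and gives no rate of convergence, and the branching in Algorithm~\ref{alg} would be expensive at realistic sample sizes. It would be useful to have a practical rule with the same guarantee.

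\appendix
\section{Proof of Theorem~\ref{thm:moment}}
Throughout the Appendix, $\mathbf e_m$ is the $m$th standard basis vector, $X_m$ is the $m$th column of $X$, and $r_m=\|b_m-\beta\|_\Sigma$.

\paragraph{Part (a).} Let $\E V^2=1$, $\E V^4\le\kappa$ and $\lambda>0$. The function $G(z)=\int_0^\lambda e^{-sz}\,ds$ is convex and decreasing. Jensen's inequality for the probability measure $V^2\,d\pr$ gives
\[
\E e^{-\lambda V^2}=1-\E\{V^2G(V^2)\}\le1-G(\kappa)=\E e^{-\lambda Z_\kappa^2}.
\]
Since $Z_\kappa^2/\kappa$ is Bernoulli$(1/\kappa)$, Chernoff's method shows that $\|X(b_m-\beta)\|_n^2<x_\kappa(a)r_m^2$ has probability at most $e^{-na}$. Hence with probability at least $1-M^{-c_1}$,
\begin{equation}\label{eq:lowertail}
\|X(b_m-\beta)\|_n^2\ge x_\kappa(a)\,r_m^2\qquad\text{for all }m.
\end{equation}
Put $h=\sigma\sqrt{2(1+c_2)(\log M)/n}$. Conditioning on $X$, we have with probability at least $1-M^{-c_2}$ that $\langle\varepsilon,X(b_m-b_*)\rangle_n\le h\|X(b_m-b_*)\|_n$ for all $m$. We finish as in \citet{SS}. Write $y=\|X(\hat\beta-\beta)\|_n$ and $y_*=\|X(b_*-\beta)\|_n$. The definition of $\hat\beta$ gives
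\[
y^2-y_*^2\le2\langle\varepsilon,X(\hat\beta-b_*)\rangle_n\le2h(y+y_*).
\]
So $y\le y_*+2h$, and \eqref{eq:lowertail} gives \eqref{eq:new}.

\paragraph{Part (b).} Take $p=M$, $\Sigma=I$, $\beta=0$, $b_1=r\mathbf e_1$ and $b_m=R\mathbf e_m$ for $m\ge2$. Choose $x$ with $x_\kappa(\alpha)<x<r^2/R^2$. The events $\|X_m\|_n^2\le x$ are independent. By Cram\'er's theorem each has probability $\exp[-n\{\kl(x/\kappa,1/\kappa)+o(1)\}]$, and $\kl(x/\kappa,1/\kappa)<\alpha$. With probability tending to one, some $m\ge2$ therefore has $\|Y-Xb_m\|_n^2\le R^2x<r^2$. Meanwhile $\|Y-Xb_1\|_n^2\to r^2$ in probability.

\paragraph{Part (c).} Take $p=M$, $\beta=0$, $b_m=R\mathbf e_m$ and $\Sigma=I-\mathbf e_J\mathbf e_J^T$, with $J$ uniform on $[M]$. Then $r_J=0$ and all other errors equal $R$. Given the data, $J$ is uniform on the zero columns of $X$. There are $1+B$ of these, where $B\sim\mathrm{Bin}(M-1,\theta)$ and $\theta=(1-1/\kappa)^n=e^{-n\alpha_\kappa}$. Any selector finds $J$ with probability at most $\E(1+B)^{-1}\le1/(M\theta)$, so the same bound holds for some fixed value of $J$.

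\paragraph{Part (d).} The function $H_s(z)=\sum_{j\ge1}s^{2j}z^{j-1}/(2j)!$ is convex and nondecreasing on $[0,\infty)$, and $\E e^{sZ_\kappa}=1+H_s(\kappa)$. Suppose $V$ has variance one and variance proxy $\nu^2$. Then
\[
e^{\nu^2s^2/2}\ge\E\cosh(sV)=1+\E\{V^2H_s(V^2)\}\ge1+H_s(\E V^4)
\]
for all $s$, so $\E V^4\le\kappa_\nu$. This applies to $V=x_i^Tv/\|v\|_\Sigma$. Since $3^{j-1}\le(2j-1)!!$, comparing power series shows that $Z_3$ has variance proxy one. The coefficient of $s^4$ shows that no larger $\kappa$ has this property. Finally, integrating the tail bound $2e^{-z^2/(2\nu^2)}$ gives $\kappa_\nu=\E Z_{\kappa_\nu}^4\le16\nu^4$. \qed

\section{Proof of Theorem~\ref{thm:ho}}
The function $\Rho$ is nondecreasing in each argument, and $\Rho(r,\sigma,0)=r$. Its constraint sets are compact, so it is jointly continuous from the right.

\paragraph{Part (a).} Condition on $\varepsilon$, and put $\bar r=r_*+\zeta(r_*+\hat\sigma)$ and $a=n^{-1}\log(M/\delta)$. The residual of $b_m$ is distributed as $\varepsilon-r_mz$ with $z\sim N(0,I_n)$. By Gaussian concentration, with probability at least $1-\delta$,
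\[
\|Y-Xb_*\|_n^2\le\big(\sqrt{\hat\sigma^2+r_*^2}+\zeta r_*\big)^2\le\hat\sigma^2+\bar r^2 .
\]
By a union bound it suffices to show that
\begin{equation}\label{eq:chernoff}
\pr(\|\varepsilon-Rz\|_n^2\le\hat\sigma^2+\bar r^2)\le e^{-na}\qquad\text{whenever }R>\Rho(\bar r,\hat\sigma,a).
\end{equation}
This is clear if $\hat\sigma=\bar r=0$. Otherwise, let $P_\lambda$ be the law of $z$ tilted by $\exp(-\lambda\|\varepsilon-Rz\|_2^2/2)$. It equals $N(h\varepsilon,vI_n)$, where $v=1/(1+\lambda R^2)$ and $h=\lambda Rv$. Under $P_\lambda$, the mean of $\|\varepsilon-Rz\|_n^2$ is $\hat\sigma^2v^2+R^2v$. As $R>\bar r$, we can choose $\lambda>0$ to make this equal to $\hat\sigma^2+\bar r^2$.

On the event in \eqref{eq:chernoff} we then have $\log(dP_\lambda/dP_0)\ge\KL(P_\lambda,P_0)$, so its probability is at most $e^{-\KL(P_\lambda,P_0)}$. Setting $x=v+h^2\hat\sigma^2$ and $t=h\hat\sigma/\sqrt x$, we find
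\[
\KL(P_\lambda,P_0)=\frac n2\{\phi(x)-\log(1-t^2)\},\qquad R^2x-2R\sqrt x\,\hat\sigma t=\bar r^2 .
\]
The second identity says that $R=(\hat\sigma t+\sqrt{\hat\sigma^2t^2+\bar r^2})/\sqrt x$. Since $R>\Rho(\bar r,\hat\sigma,a)$, the pair $(x,t)$ violates the constraint in $\Rho$. Thus $\KL(P_\lambda,P_0)>na$, proving \eqref{eq:chernoff}.

\paragraph{Part (b).} We have $\E\varepsilon_i^2\le\sigma^2$ and $\E\varepsilon_i^4\le16\sigma^4$, so $\hat\sigma\le\sigma+o_P(1)$ uniformly over the noise laws. The first claim follows from (a) with $\delta=1/n$.

For the second, take $\max(R,r)<R'<\Rho(r,\sigma,\alpha)$. Use the instance from Theorem~\ref{thm:moment}(b) with $R'$ in place of $R$, a Gaussian design, and $N(0,\sigma^2)$ noise. Moving a maximiser in $\Rho$ slightly towards $(1,0)$ gives $(x,t)$ with
\[
a':=\tfrac12\{\phi(x)-\log(1-t^2)\}<\alpha,\qquad R'^2x-2R'\sqrt x\,\sigma t<r^2 .
\]
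Given $\varepsilon$, the columns of $X$ are independent. For each, $n\|X_m\|_n^2\sim\chi^2_n$ is independent of the cosine $t_m$ of the angle between $X_m$ and $\varepsilon$, whose density is proportional to $(1-t^2)^{(n-3)/2}$. So $(\|X_m\|_n^2,t_m)$ lies in any fixed neighbourhood of $(x,t)$ with probability at least $e^{-n(a'+o(1))}$, and with probability tending to one this happens for some $m\ge2$. For a small enough neighbourhood, that candidate has test error below $\sigma^2+r^2$ by a fixed margin. The test error of $b_1$ tends to $\sigma^2+r^2$, so $b_1$ is not selected. \qed

\section{Proof of Theorem~\ref{thm:minimax}}
\subsection{A common form for the two bounds}
For $\tau\ge0$, $0\le\rho\le r$ and $x>0$, put
\[
F(\tau,\rho,x)=\tau^2+r^2-\rho^2+\frac{(\tau+\rho)^2}{x},\qquad
C(\tau,\rho,x)=\phi(x)+\log\Big(1+\frac{\tau^2}{\sigma^2+r^2-\rho^2}\Big).
\]

\begin{lem}\label{lem:var}
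We have $\Rs^2=\max\{F:C\le2\alpha\}$, and every maximiser has $\tau>0$, $\rho=r$, $x\ne1$ and $C=2\alpha$. Also $\Rk^2=\max\{F:C\le2\alpha,\ x=1\}$.
\end{lem}

\begin{proof}
Write $s^2=\sigma^2+r^2-\rho^2$, $S^2=s^2+\tau^2$ and $A=\tau+\rho$. The constraint set is compact, and allowing $\tau<0$ does not increase the maximum. At a maximiser $F>r^2$, so $A>0$. Since $F$ increases with $\tau\geq 0$, we have $C=2\alpha$, and hence $(\partial_\tau C,\partial_xC)\ne0$. There is therefore a Lagrange multiplier $\Lambda$ with
\[
\tau+A/x=\Lambda\tau/S^2,\qquad A^2=\Lambda x(1-x),
\]
and with $\partial_\rho F\le\Lambda\,\partial_\rho C$ if $\rho<r$. The two equations give $\tau>0$, $x\ne1$ and $\tau A^2=S^2(1-x)(A+\tau x)$. They also give
\[
\frac{xs^2}{2}(\partial_\rho F-\Lambda\,\partial_\rho C)=s^2(A-x\rho)-\rho\tau(A+\tau x)=S^2(A-x\rho)-\tau A^2=S^2\tau x^2>0 .
\]
So $\rho=r$, which proves the first statement.

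When $x=1$, the best choice is $\tau=\sqrt\gamma\,s$. Write $(s,\rho)=\sqrt{\sigma^2+r^2}\,(\cos\theta,\sin\theta)$, where $0\le\tan\theta\le r/\sigma$. Then
\[
F-r^2=2\gamma s^2+2\sqrt\gamma\,s\rho=(\sigma^2+r^2)(\gamma+\gamma\cos2\theta+\sqrt\gamma\sin2\theta).
\]
This increases until $\tan\theta=\sqrt{1+\gamma}-\sqrt\gamma$ and then decreases, which gives $\Rk^2$.
\end{proof}

By compactness, $\Rs$ and $\Rk$ are right-continuous in $\alpha$.

\subsection{Comparisons within a stratum}
In the next lemma, $g$, $u$ and $v$ stand for $\beta-c$, $b_*-c$ and $b_m-c$.

\begin{lem}\label{lem:round}
Let $a>0$, $R>\Rs(r,\sigma,a)$ and $B_0<\infty$. There is $\omega\in(0,1/2)$ such that the following holds for all $N\ge1/\omega$, $p$ and $\Sigma$. Let $X$ have $N$ independent $N(0,\Sigma)$ rows, and let $\varepsilon\in\R^N$ be fixed. Let $g,u,v\in\R^p$ satisfy $\|g\|_\Sigma^2\le B_0$, $\|u-g\|_\Sigma\le r$, $\|v-g\|_\Sigma\ge R$, and
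\begin{equation}\label{eq:neutral}
|\langle g,v\rangle_\Sigma|\le\omega\quad\text{or}\quad\|v\|_\Sigma^2\ge1/\omega .
\end{equation}
Then, with $y=\varepsilon+Xg$, the event
\begin{equation}\label{eq:event}
\|y\|_N^2\le\sigma^2+\|g\|_\Sigma^2+\omega,\qquad
\big|\|Xv\|_N^2-\|u\|_\Sigma^2\big|\le\omega,\qquad
\langle y,Xv\rangle_N\ge\langle g,u\rangle_\Sigma-\omega
\end{equation}
has probability at most $e^{-Na}$. The same holds for $R>\Rk(r,\sigma,a)$ under the further hypothesis $|\|v\|_\Sigma^2-\|u\|_\Sigma^2|\le\omega$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\omega\to0$, and so $N\to\infty$. Passing to a subsequence, let
\[
\|g\|_\Sigma^2\to B,\qquad\|u\|_\Sigma\to A,\qquad\langle g,u\rangle_\Sigma\to P,\qquad\|v\|_\Sigma^2\to V\in[0,\infty].
\]
The first three limits are finite. Recall that $\pr(\chi^2_N/N\le x)$ for $x\le1$, and $\pr(\chi_N^2/N\ge x)$ for $x\ge1$, are at most $e^{-N\phi(x)/2}$. If $V=\infty$, or if exactly one of $A$ and $V$ is zero, the middle condition in \eqref{eq:event} therefore has probability smaller than any exponential in $N$. These cases are excluded. In particular $V<\infty$, so \eqref{eq:neutral} gives $\langle g,v\rangle_\Sigma\to0$. Thus
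\begin{equation}\label{eq:limits}
B+V\ge R^2,\qquad B-2P+A^2\le r^2,\qquad P^2\le A^2B .
\end{equation}
If $A=V=0$, these give $R\le r$, which is false. Hence $x:=A^2/V\in(0,\infty)$.

Put $\tau=\max(P,0)/A$, $w^2=B-\tau^2\ge0$ and $S^2=\sigma^2+B$. Whatever the sign of $P$, \eqref{eq:limits} implies $w^2+(A-\tau)^2\le r^2$. With $\rho=\sqrt{r^2-w^2}$ we have $A\le\tau+\rho$, and so
\begin{equation}\label{eq:Fbig}
R^2\le B+V\le F(\tau,\rho,x).
\end{equation}

The vector $y'=y-(\langle g,v\rangle_\Sigma/\|v\|_\Sigma^2)Xv$ is independent of $Xv$, and $\|y-y'\|_N=o(1)$ on the event \eqref{eq:event}. That event forces $\|Xv\|_N^2/\|v\|_\Sigma^2=x+o(1)$. If $\tau>0$, it also forces the cosine of the angle between $y'$ and $Xv$ to be at least $\tau/S-o(1)$. The length of $Xv$, its direction and $y'$ are independent. For $U$ uniform on the unit sphere of $\R^N$ and $0\le t<1$,
\[
\pr(U_1\ge t)\le\pr(U_1^2+U_2^2\ge t^2)=(1-t^2)^{(N-2)/2}.
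\]
So \eqref{eq:event} has probability at most
\[
\exp\Big[-\frac N2\big\{\phi(x)-\log(1-\tau^2/S^2)-o(1)\big\}\Big]=\exp\Big[-\frac N2\big\{C(\tau,\rho,x)-o(1)\big\}\Big].
\]
As the probability exceeds $e^{-Na}$, we get $C(\tau,\rho,x)\le2a$. Now \eqref{eq:Fbig} and Lemma~\ref{lem:var} give $R\le\Rs(r,\sigma,a)$, a contradiction. Under the further hypothesis we have $x=1$, and obtain $R\le\Rk(r,\sigma,a)$ instead.
\end{proof}

\subsection{Upper bounds}
We treat (a) and (b) together. Let $R$ exceed the relevant bound. We show that with probability tending to one, uniformly over instances, the merged list contains a candidate with error at most $R$. This suffices. The list has length $n^{o(1)}$ and is independent of the last $\lceil\sqrt n\rceil$ rows, so by Theorem~\ref{thm:ho}(a) the final choice has error at most $R+o_P(1)$, and $R$ may be arbitrarily close to the bound.

\paragraph{Choice of constants.} Take $a>\alpha$ such that $R$ still exceeds the bound at $a$, and then $k$ with $\alpha(k+2)/k<a$. Put $B_0=\{\Rho(r,\sigma,(k+2)\alpha)+1\}^2$, and let $\omega$ be given by Lemma~\ref{lem:round}. Finally take an integer
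\[
q>\max\{\omega^{-2},\ B_0/\omega,\ (\sqrt{B_0}+r)^2+1\}.
\]
These constants do not depend on $n$, so the pair $(k,q)$ is used for all large $n$. We consider only that run. In it $(\log D)/N\to\alpha(k+2)/k$, so $De^{-Na}\to0$.

With probability tending to one, $\|c_0-\beta\|_\Sigma^2\le B_0$ by Theorem~\ref{thm:ho}(b), and $\|\varepsilon_{I_j}\|_N^2\le\sigma^2+\omega/2$ for all $j\in[K]$. We condition on $\varepsilon$ and $X_{I_0}$ with these properties.

\paragraph{One round.} Let $m_*$ be the index of $b_*$. We follow a path of pairs $(T,c)$ satisfying $m_*\in T$ and $\|\beta-c\|_\Sigma^2\le B_0$, starting from $([M],c_0)$. The pair reached before round $j$ will depend only on earlier rounds. We condition on these, so that $X_{I_j}$ still has independent Gaussian rows.

Put $g=\beta-c$, $u=b_*-c$ and $y=Y_{I_j}-X_{I_j}c=\varepsilon_{I_j}+X_{I_j}g$. By Chebyshev's inequality, the event $\Omega$ on which
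\[
\|y\|_N^2\le\sigma^2+\|g\|_\Sigma^2+\omega,\quad
\big|\|X_{I_j}u\|_N^2-\|u\|_\Sigma^2\big|\le\frac\omega2,\quad
\langle y,X_{I_j}u\rangle_N\ge\langle g,u\rangle_\Sigma-\frac\omega2
\]
has probability $1-O(1/N)$, uniformly. Since $\|u\|_\Sigma^2+1<q$, on $\Omega$ the index $m_*$ belongs to a stratum. Let $T'$ and $J$ be the set and the draw from that stratum.

Call $m\in T$ \emph{neutral} if $r_m>R$ and $v=b_m-c$ satisfies \eqref{eq:neutral}; this does not depend on $X_{I_j}$. Call $m$ a \emph{rival} if it is in the stratum of $m_*$ and $\|y-X_{I_j}v\|_N\le\|y-X_{I_j}u\|_N$. For a rival, $\|X_{I_j}v\|_N^2$ and $\|X_{I_j}u\|_N^2$ differ by at most $1/q\le\omega/2$. Expanding the squares then gives $\langle y,X_{I_j}v\rangle_N\ge\langle y,X_{I_j}u\rangle_N-\omega/4$. So on $\Omega$ every rival satisfies \eqref{eq:event}. With the strata of Section~\ref{sec:known}, only indices satisfying the further hypothesis of Lemma~\ref{lem:round} can be rivals.

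By Lemma~\ref{lem:round}, the expected number of neutral rivals on $\Omega$ is at most $|T|e^{-Na}$. If $m_*\notin T'$, then $T'$ consists of at least $|T|/D$ rivals. Therefore
\[
\pr(\Omega,\ m_*\notin T',\ J\text{ is neutral})\le De^{-Na}.
\]
Outside an event of probability $O(1/N)+De^{-Na}$, we can thus take one of the following steps.
\begin{enumerate}
\item If $r_J\le R$, the list contains a suitable candidate, and we stop.
\item Otherwise, if $m_*\in T'$, we move to $(T',c)$.
\item Otherwise $J$ is not neutral, so $v=b_J-c$ has $|\langle g,v\rangle_\Sigma|>\omega$ and $\|v\|_\Sigma^2<1/\omega$. We move to $(T,c\pm v/q)$, with the sign of $\langle g,v\rangle_\Sigma$. This lowers $\|\beta-c\|_\Sigma^2$ by at least $2\omega/q-1/(\omega q^2)\ge\omega/q$.
\end{enumerate}
Both moves preserve the two properties of the path.

\paragraph{Conclusion.} As $K$ is fixed, with probability tending to one no exceptional event occurs in any round. Step 3 can be taken at most $B_0q/\omega<q^2$ times. If the path never stopped, step 2 would therefore be taken at least $kq^2$ times. But $M\le D^{kq^2}$, so on the $i$th such occasion $|T'|\le D^{kq^2-i}$. For $i=kq^2$ this gives $T'=\{m_*\}$, so $J=m_*$ and step 1 applies instead. Hence the path stops, as required.

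\subsection{Lower bounds}
We use orthogonal candidates, as is usual in lower bounds for selectors \citep{RT}, and the change of measure used for converses in channel coding \citep{VH}.

Let $R\ge0$ be below the relevant bound. By Lemma~\ref{lem:var}, after reducing $\tau$ slightly, there is $(\tau,\rho,x)$ with $F>R^2$ and $C<2\alpha$. In case (b) we have $x=1$. Put $A=\tau+\rho$ and $w=(1-\eta)\sqrt{r^2-\rho^2}$, with $\eta>0$ so small that
\[
\tau^2+w^2+A^2/x>R^2,\qquad a_0:=\tfrac12\phi(x)+\tfrac12\log\Big(1+\frac{\tau^2}{\sigma^2+w^2}\Big)<\alpha .
\]
Let $p=M+d$, let the noise be $N(0,\sigma^2)$, and let $b_m=(A/\sqrt x)\mathbf e_m$. Draw $J$ uniformly from $[M]$, and independently $\xi\sim N(0,w^2I_d/d)$. Set
\[
\Sigma=I_p+(x-1)\mathbf e_J\mathbf e_J^T,\qquad\beta=(\tau/\sqrt x)\mathbf e_J+(0,\xi).
\]
In case (b), $\Sigma=I_p$ reveals nothing about $J$. We have $r_J^2=\rho^2+\|\xi\|_2^2$, and $r_m^2=\tau^2+\|\xi\|_2^2+A^2/x$ for $m\ne J$. With probability tending to one as $d\to\infty$, therefore, $r_J\le r$ and all other errors exceed $R$. It remains to show that no selector finds $J$.

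Let $X'$ consist of the last $d$ columns of $X$. Given $J$ and $X$, the response is Gaussian with mean $\tau X_J/\sqrt x$ and covariance $\sigma^2I_n+w^2X'X'^T/d$. For fixed $n$, this covariance tends almost surely to $(\sigma^2+w^2)I_n$ as $d\to\infty$. Let $P_j$ be the law of the data given $J=j$ with the limiting covariance. Taking $d=d_n$ large enough, we may replace the true laws by the $P_j$ at a cost of $o(1)$ in total variation.

Under the law $Q$, let $X$ have independent $N(0,1)$ entries, and let $Y\sim N(0,(\sigma^2+w^2+\tau^2)I_n)$ be independent of $X$. Under $P_j$, $\log(dP_j/dQ)$ is a sum of $n$ i.i.d.\ terms with mean $a_0$, whose law depends on neither $j$ nor $n$. Fix $h\in(a_0,\alpha)$. Any selected index $\hat J$ satisfies
\[
\frac1M\sum_{j=1}^MP_j(\hat J=j)\le P_1\Big(\log\frac{dP_1}{dQ}>nh\Big)+\frac{e^{nh}}M\sum_{j=1}^MQ(\hat J=j).
\]
The first term tends to zero by the law of large numbers, and the second equals $e^{nh}/M\to0$. So with probability tending to one, the random instance has $r_*\le r$ and the selector has error above $R$. Hence $\mathcal E_n(\bar\beta,R)\to1$.

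\subsection{Strict inequalities}
By Lemma~\ref{lem:var}, no maximiser for $\Rs$ has $x=1$, so $\Rk<\Rs$.

Now let $(\tau,r,x)$ be a maximiser for $R=\Rs$, and put $A=r+\tau$ and $S^2=\sigma^2+\tau^2$. Under $Q$, let $\epsilon$, $f$ and $f'$ be independent centred Gaussian variables with variances $\sigma^2$, $\tau^2$ and $A^2/x$. Under $P$, keep the law of $(\epsilon,f)$ and let
\[
f'\mid(\epsilon,f)\sim N\big(\tau A(\epsilon+f)/S^2,\ A^2\sigma^2/S^2\big).
\]
Direct calculation gives $\KL(P,Q)=C(\tau,r,x)/2=\alpha$ and $\E_P(\epsilon+f-f')^2=\sigma^2+r^2$.

Put $z=(f'-f)/R$. Under $Q$, it is standard normal and independent of $\epsilon$. Under $P$, let it have variance $x'$ and correlation $t$ with $\epsilon$. Then $t>0$, because $\mathrm{Cov}_P(z,\epsilon)=\tau A\sigma^2/(S^2R)$. The divergence between the two laws of $(\epsilon,z)$ is $\frac12\{\phi(x')-\log(1-t^2)\}$.

By the chain rule, this is strictly less than $\alpha$ unless the conditional law of $f$ given $(\epsilon,z)$ is the same under $P$ and $Q$. Under $Q$, the variable $f+\tau^2z/R$ is independent of $(\epsilon,z)$. Under $P$, it is positively correlated with $\epsilon$. So the conditional laws differ, and $(x',t)$ satisfies the constraint in $\Rho$ strictly.

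Finally, $\E_P(\epsilon-Rz)^2=\sigma^2+r^2$ gives $R=(\sigma t+\sqrt{\sigma^2t^2+r^2})/\sqrt{x'}$. Reducing $x'$ slightly shows that $\Rho>R$. \qed

\end{document}
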